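# The Price of Robustification in Super-Level Set Estimation with Short-Range Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RMILE algorithm of Zanette, Zhang and Kochenderfer looks one step ahead to maximize the number of grid points certified above a threshold $t$. A variance bonus $\gamma$ and a threshold shift $\epsilon$ guarantee that it samples every point infinitely often. We determine what this robustification costs. We assume a correctly specified, centered, unit-variance stationary prior on a finite lattice, with an exponentially decaying and nondegenerate kernel such as the squared exponential or Matérn, and noise variance $\sigma^2>0$. For all fixed $\gamma,\epsilon>0$, RMILE turns permanently into maximum-variance sampling after a number of queries whose mean is bounded independently of the grid. If a point exceeds the threshold with probability $p\to0$ and the budget $n$ is a vanishing fraction of the grid, RMILE certifies $np^{1+\sigma^2+o(1)}$ points on average. A non-adaptive design certifies $np^{1+o(1)}$ once $n\ge t$. For independent priors, we also find the exact exponent for $\gamma=p^{\theta}$ and any $0<\epsilon\le1$. It has a transition at $\theta=\sigma^2+\sigma^2/(1+\sigma^2)$.

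## 1 Introduction

In safety analysis and environmental monitoring, the domain is often far too large to survey. A realistic goal is to spend a few noisy evaluations of a function $f$ on certifying as many locations as possible. Given a Gaussian process prior on a finite grid $\Omega$, the certified set after $n$ queries is
$$I_n=\{x\in\Omega : P(f(x)>t\mid\text{data})>\delta\}.$$

Zanette, Zhang and Kochenderfer [1] proposed RMILE to maximize $|I_n|$. It takes the larger of two scores: the expected gain in $|I_n|$, measured against a threshold lowered by $\epsilon$, and $\gamma$ times the posterior standard deviation. They give a general criterion under which every point is sampled infinitely often, and verify it for RMILE. They regard $\epsilon$ as mainly a technical device, observe little sensitivity to either parameter, and recommend the method for small budgets.

We ask whether this guarantee can be strengthened to a constant-factor guarantee on $E|I_n|$ that is uniform in the threshold or the noise level. It cannot, even for a correctly specified squared exponential prior. Let $p=P(f(x)>t)$. For the short-range stationary priors of Section 2 we prove the following.

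1. **The lookahead switches off.** For fixed $t,\gamma,\epsilon$, the time of the last query chosen by the lookahead has an exponential tail, uniformly in $\Omega$ (Theorem 1). For $t\ge0$ and $1\ll n\ll|\Omega|$, the yield per query is then exponentially small in the noise variance $\sigma^2$. Plain replication yields at least order $1/\sigma^2$.
2. **The loss has an exact exponent.** For fixed $\gamma,\epsilon$, as $t\to\infty$ and $n/|\Omega|\to0$, RMILE certifies $np^{1+\sigma^2+o(1)}$ points on average (Theorem 2). For $n\ge t$, the optimum is $np^{1+o(1)}$.
3. **The criterion itself has a price.** In the same regime, every rule that meets the criterion of [1] with bounds independent of $t$ and $\Omega$ loses a power of $p$ (Theorem 3).
4. **Tuning has a sharp transition.** For independent priors, we determine how small $\gamma$ and $\epsilon$ must be to avoid the loss (Theorem 4).

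**Related work.** The lookahead score goes back to Ma et al. [2, 3]. Sample complexity bounds for classifying the whole domain are known for several other algorithms [4, 5, 6]. Mason et al. [7] obtain nearly instance-optimal bounds in the linear case, and list RMILE as having no complexity guarantee. Inatsu et al. [8] use a modified RMILE in a distributionally robust method with convergence guarantees. We know of no earlier bound on the volume that RMILE certifies with a budget smaller than the grid.

Search in large Gaussian domains was studied by Hajek [9], who found the cost of locating the maximum of a Gauss–Markov sequence, and by Wüthrich et al. [10]. Our benchmark $np^{1+o(1)}$ is an elementary statement of the same kind, and we do not claim it as new.

Frazier and Powell [11] explain how the very small value of one noisy measurement can mislead one-step policies. This effect underlies the role of $\gamma$ below. Garnett et al. [12] show that myopic active search can be arbitrarily suboptimal on constructed instances. In the setting of our Theorem 4, by contrast, one-step lookahead has the optimal exponent, and the polynomial loss comes entirely from robustification.

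Section 2 sets up the model. Section 3 gives the benchmark and isolates the effect of the shift. Section 4 states the main results, Section 5 works through an example, and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Gaussian processes

Let $\Omega$ be a finite subset of $\mathbb Z^d$. Let $f$ be a centered Gaussian process with covariance $\kappa(x-y)$ and $\kappa(0)=1$. We assume throughout:

- **(A1)** $|\kappa(x)|\le Ce^{-c|x|}$ for some $C,c>0$.
- **(A2)** For some $\lambda>0$, the covariance matrix of any finite set of distinct lattice points is $\succeq\lambda I$.

These matrices have norm at most $\Lambda=\sum_{x\in\mathbb Z^d}|\kappa(x)|$. Squared exponential and Matérn kernels qualify for every length scale and grid spacing. For them, (A2) holds because the spectral density is continuous and positive, so its periodization is bounded below. The *independent prior* $\kappa(x)=\mathbf 1\{x=0\}$ also qualifies.

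The $n$th query $z_n$ returns $y_n$, which is $f(z_n)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Write $\mu_n$, $k_n$ and $s_n^2$ for the posterior mean, covariance and variance. Let $r_n=1-s_n^2$ be the explained variance. Under any sampling policy,
$$\mu_n=\mu_{n-1}+a_n\xi_n,\qquad r_n=r_{n-1}+a_n^2,\qquad a_n(x)=\frac{k_{n-1}(x,z_n)}{\sqrt{s_{n-1}^2(z_n)+\sigma^2}}. \tag{1}$$
The standardized innovations $\xi_n$ are independent standard normals, and $a_n$ is determined before $\xi_n$ is drawn.

**Lemma 1.** *The following hold for every sequence of queries, with constants depending only on $d,\kappa,\sigma$ (and on $\eta$ in (d)).*

*(a) We have $|a_n(x)|\le Ce^{-c|x-z_n|}$ and $\sum_x a_n(x)^2\le\Lambda s^2/(s^2+\sigma^2)$, where $s=s_{n-1}(z_n)$. Hence $\sum_x r_n(x)\le n\Lambda/(1+\sigma^2)$.*

*(b) A site $x$ queried $m$ times has $(1/\lambda+m/\sigma^2)^{-1}\le s_n^2(x)\le\sigma^2/(m+\sigma^2)$.*

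*(c) If no site occurs more than $m$ times in $z_1,\dots,z_n$, then $\sum_{j\le n}\mu_{j-1}(z_j)^2\le4(m\Lambda+\sigma^2)\sum_{j\le n}\xi_j^2$.*

*(d) For every $\eta>0$ there are $R,\eta_0>0$ with the following property. If $r_{j-1}(z_j)\le\eta_0$ for all $j\le n$ with $|z_j-x|\le R$, then $r_n(x)\le(1+\sigma^2)^{-1}+\eta$.*

### 2.2 Framework for RMILE

Fix $\delta\in(1/2,1)$. Put $\beta=\Phi^{-1}(\delta)$, where $\Phi$ is the standard normal distribution function, and $\ell_n=\mu_n-\beta s_n$. Then $I_n=\{x:\ell_n(x)>t\}$. The shifted set is $I_n^\epsilon=\{x:\ell_n(x)>t-\epsilon\}$.

For $\gamma,\epsilon>0$, RMILE chooses $z_{n+1}$ to maximize
$$\max\{L_n(z),\ \gamma s_n(z)\},\qquad L_n(z)=E_{n,z}|I_{n+1}|-|I_n^\epsilon|. \tag{2}$$
Here $E_{n,z}$ and $P_{n,z}$ are conditional on the first $n$ observations and on querying $z$ next. Ties may be broken by any rule based on the past.

We call $z=z_{n+1}$ a *lookahead query* if $L_n(z)\ge\gamma s_n(z)$, and a *variance query* otherwise. A lookahead query has $L_n(z)\ge\gamma\max_x s_n(x)$. A variance query maximizes $s_n$.

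### 2.3 Notation and assumptions

All probabilities are under the model above, so the prior is correctly specified. We write $\bar\Phi=1-\Phi$ and $p=\bar\Phi(t)$. Thus $p=e^{-(1+o(1))t^2/2}$ as $t\to\infty$. Constants $C,c>0$ may change between lines. They may depend on the parameters held fixed in a statement, but never on $\Omega$ or $n$.

## 3 Super-level set estimation with a small budget

### 3.1 A benchmark

The next tail bound is proportional to the expected variance. This allows it to be summed over an arbitrarily large grid.

**Lemma 2.** *Let $X_j=\sum_{i\le j}\alpha_i\xi_i$ with bounded predictable $\alpha_i$, and let $V_j=\sum_{i\le j}\alpha_i^2$. If $b,v>0$ and $b^2\ge2v$, then*
$$P(X_j\ge b\text{ and }V_j\le v\text{ for some }j\le n)\le2(b/v)^2e^{-b^2/(2v)}\,EV_n.$$

**Lemma 3.** *For $t\ge\sqrt2$, every policy has $E|I_n|\le2\Lambda t^2e^{-t^2/2}n$. For $t\ge0$ and $n\le|\Omega|$, querying $\lfloor n/m\rfloor$ fixed sites at least $m$ times each gives*
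$$E|I_n|\ge\lfloor n/m\rfloor\;\bar\Phi\Big(t\sqrt{1+\sigma^2/m}+\beta\sigma/\sqrt m\Big).$$

Taking $m=\lceil t\rceil$ shows that the optimum is $np^{1+o(1)}$ for $t\le n\le|\Omega|$, and that a non-adaptive design attains this exponent. Taking $m=\lceil\sigma^2\rceil$ gives at least $\lfloor n/m\rfloor\bar\Phi(\sqrt2t+\beta)$ points.

### 3.2 The effect of the shift

Call $D_n=|I_n^\epsilon\setminus I_n|$ the *debt*. The score (2) counts these nearly certified points as already won. It therefore charges them to every candidate query, however far away that query is.

**Lemma 4.** *Let $a$ be the coefficient (1) of a query at $z$, and let $A=(1+\beta^2)\Lambda/(\sigma\epsilon)^2$. Then*
$$L_n(z)+(1-\delta)D_n\le\sum_{x\notin I_n^\epsilon}P_{n,z}(x\in I_{n+1})\le(1+\beta^2)\sum_{x\notin I_n^\epsilon}\frac{a(x)^2}{(t-\ell_n(x))^2}\le As_n^2(z). \tag{3}$$
*In particular, a lookahead query at $z$ requires $s_n(z)\ge\gamma/A$ and $D_n\le A/(1-\delta)$.*

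The gain from one query is thus bounded, while debt can accumulate over the whole grid.

## 4 Asymptotic behavior on large grids

### 4.1 The lookahead switches off

Lemmas 1(b) and 4 bound the number of lookahead queries by $O(|\Omega|)$. In fact, its mean stays bounded as the grid grows.

**Theorem 1.** *Fix $t\in\mathbb R$ and $\gamma,\epsilon>0$. Run RMILE forever, and let $T$ be the index of its last lookahead query, with $T=0$ if there is none. There are $C,c>0$, independent of $\Omega$, such that*
$$P(T>n)\le Ce^{-cn}\qquad\text{for all }n.$$

The difficulty is that later queries can remove a point from the debt. We construct a submartingale that is bounded by a multiple of $D_n$ and grows linearly despite these removals.

**Corollary 1.** *Fix $t\ge0$ and $\gamma,\epsilon>0$, and suppose $w=(t\sqrt{1+\sigma^2}+\beta\sigma)^2>2$. As $n\to\infty$ and $n/|\Omega|\to0$, RMILE satisfies*
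$$\limsup\frac{E|I_n|}{n}\le2\Lambda we^{-w/2}.$$

This bound involves neither $\gamma$ nor $\epsilon$. It is exponentially small in $\sigma^2$, whereas replication yields at least order $1/\sigma^2$ per query.

### 4.2 Rare super-level sets

At high thresholds, the loss is present from the start and its exponent does not depend on the kernel.

**Theorem 2.** *Fix $\gamma,\epsilon>0$. For every $\eta>0$ there are $t_0,c_0>0$ such that, for all $t\ge t_0$, all $\Omega$ and all $1\le n\le c_0|\Omega|$, RMILE satisfies*
$$np^{1+\sigma^2+\eta}\le E|I_n|\le np^{1+\sigma^2-\eta}.$$

The criterion of [1, Lemma 4] asks that the acquisition value at $z$ be at least $l(s_n(z))$, and at most $u(s_n(z))$ whenever $s_n(z)\le\bar s$. Here $\bar s>0$, $l$ is strictly increasing, and $l(0^+)=u(0^+)=0$. By (3), RMILE meets it with $l(s)=\gamma s$ and $u(s)=\max\{As^2,\gamma s\}$.

**Theorem 3.** *Suppose a policy maximizes an acquisition function that meets this criterion with $l,u,\bar s$ independent of $t$ and $\Omega$. Then there is $\eta>0$ such that $E|I_n|\le np^{1+\eta}$ for all large $t$ and all $n\le|\Omega|/(2\Lambda)$.*

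### 4.3 Tuning the parameters

By Theorem 2, an efficient tuning must depend on the threshold. For the independent prior, we can say exactly how. Define
$$\theta_*=\sigma^2+\frac{\sigma^2}{1+\sigma^2},\qquad\chi(\theta)=1+\sigma^2\Big(1-\sqrt{\theta/\theta_*}\Big)_+^2.$$

**Theorem 4.** *Take the independent prior. Let $t\to\infty$ with $\gamma=p^{\theta+o(1)}$ for a fixed $\theta\ge0$. Uniformly over $0<\epsilon\le1$ and $t\le n\le|\Omega|$, RMILE satisfies*
$$E|I_n|=p^{o(1)}\Big(\min\{np^{\chi(\theta)},\ 1/\epsilon\}+np^{1+\sigma^2}\Big).$$
*If $L_n(z)$ is replaced by $\sum_{x\notin I_n^\epsilon}P_{n,z}(x\in I_{n+1})$, then instead $E|I_n|=np^{\chi(\theta)+o(1)}$.*

The bonus sets the discovery rate $p^{\chi(\theta)}$, which has the optimal exponent exactly when $\theta\ge\theta_*$. The shift caps the total benefit of the lookahead at $p^{o(1)}/\epsilon$ points. The modified score removes this cap. By (3), it still meets the criterion of [1] at each fixed $t$.

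## 5 Numerical example

The loss can be seen at the values $\gamma=10^{-10}$ and $\epsilon=10^{-12}$ used in [1] when the noise is large. Take the independent prior with $t=1$, $\beta=1.96$, $\sigma=4$ and $n=10^5\le|\Omega|$. About 16% of the grid lies above the threshold. The figures below are evaluations of closed formulas.

After one query, a site has posterior mean $\mu\sim\mathcal N(0,1/17)$. An unvisited site always scores at least $\gamma$. So RMILE repeats the query only if
$$\bar\Phi\left(\frac{1+1.96\sqrt{16/18}-\mu}{\sqrt{16/17-16/18}}\right)\ge10^{-10}.$$
This requires $\mu>1.39$, as does immediate certification. That event has probability below $6\cdot10^{-9}$. RMILE therefore returns the empty set with probability above $0.999$.

Querying 1000 fixed sites 100 times each uses the same budget. It certifies $1000\,\bar\Phi(1.861)\approx31$ points on average.

## 6 Conclusions

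For correctly specified short-range stationary priors, the two terms that make RMILE explore also end its lookahead after a time whose mean is bounded independently of the grid. With fixed parameters and budgets much smaller than the grid, RMILE falls a factor $p^{\sigma^2+o(1)}$ short of the benchmark $np^{1+o(1)}$.

These results do not contradict the experiments in [1], which use short runs and sizeable super-level sets. The constants in Theorem 1 are not optimized and are very large for small $\gamma$ or $\epsilon$. The transition in Theorem 4, and the efficiency of the modified score, are proved only for the independent prior. Their analogues for correlated priors remain open.

## Appendix A: Technical Proofs

### Proof of Lemma 1

Let $K$ be the prior covariance matrix on $\Omega$, and let $m_x$ count the queries at $x$. The posterior covariance matrix is
$$K_n=(K^{-1}+\sigma^{-2}\operatorname{diag}(m_x))^{-1}.$$

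**(a)** We use the conjugation argument of Combes and Thomas [13]. Let $H\succeq\nu I$ be symmetric, with $\nu>0$ and $|H_{xx'}|\le Ce^{-c|x-x'|}$ for $x\ne x'$. Fix $y$ and put $W=\operatorname{diag}(e^{c'|x-y|})$.

The matrix $WHW^{-1}-H$ has entries bounded by $Ce^{-c|x-x'|}(e^{c'|x-x'|}-1)$. For small $c'$, its absolute row and column sums are at most $\nu/2$, so its norm is too. Hence $\|WH^{-1}W^{-1}\|\le2/\nu$, and
$$|(H^{-1})_{xy}|\le(2/\nu)e^{-c'|x-y|}.$$
No upper bound on the diagonal of $H$ was used. Apply this first to $K$, and then to $K_n^{-1}\succeq\Lambda^{-1}I$. Together with $|a_n(x)|\le|k_{n-1}(x,z_n)|/\sigma$, this proves the decay.

Next, $0\preceq K_{n-1}\preceq\Lambda I$ gives $K_{n-1}^2\preceq\Lambda K_{n-1}$. Thus $\sum_xk_{n-1}(x,z_n)^2\le\Lambda s^2$, which gives the other two claims.

**(b)** The lower bound is $(H^{-1})_{xx}\ge1/H_{xx}$ for $H=K_n^{-1}$. The upper bound is the variance given only the $m$ observations at $x$.

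**(c)** By (1), $y_{1:n}=U\xi_{1:n}$, where $U$ is the lower triangular Cholesky factor of $[\kappa(z_i-z_j)]_{i,j}+\sigma^2I$. This is an algebraic identity for the realized queries. The multiplicity bound gives $\|U\|^2\le m\Lambda+\sigma^2$. The vector $(\mu_{j-1}(z_j))_j$ equals $(U-\operatorname{diag}U)\xi_{1:n}$, and $\|U-\operatorname{diag}U\|\le2\|U\|$.

**(d)** Choose $R$ with $\lambda^{-1}\sum_{|y|>R}\kappa(y)^2\le\eta/2$. The posterior variance does not depend on the order of the queries, so condition first on those farther than $R$ from $x$. They explain no more variance at $x$ than the exact values at their sites would. By (A2), this is at most $\eta/2$.

Any two remaining queries $z_i,z_j$ with $i<j$ satisfy
$$\kappa(z_i-z_j)^2/(1+\sigma^2)\le r_{j-1}(z_j)\le\eta_0.$$
For $\eta_0<(1+\sigma^2)^{-1}$, their sites are therefore distinct. The covariance matrix $G$ of $f$ at these sites, given the far queries, has norm at most
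$$\omega=1+(2R+1)^d\sqrt{\eta_0(1+\sigma^2)}.$$
Let $g$ be the vector of their conditional covariances with $f(x)$. The additional explained variance is
$$g^\top(G+\sigma^2I)^{-1}g\le\frac{\omega}{\omega+\sigma^2}\,g^\top G^{-1}g\le\frac{\omega}{\omega+\sigma^2}.$$
For small $\eta_0$, this is at most $(1+\sigma^2)^{-1}+\eta/2$. ∎

### Proof of Lemma 2

Put $\zeta=b/v$ and $w=b^2/v\ge2$. The process $\cosh(\zeta X_j)e^{-\zeta^2V_j/2}$ is a martingale with mean one. Let $S$ be the first time the stated event occurs, or $n$ if it does not. Then
$$E\big[(\cosh(\zeta X_S)-1)e^{-\zeta^2V_S/2}\big]=E\big[1-e^{-\zeta^2V_S/2}\big]\le\tfrac12\zeta^2EV_n.$$
The integrand on the left is nonnegative. On the event, it is at least $(\cosh w-1)e^{-w/2}\ge e^{w/2}/4$. ∎

### Proof of Lemma 3

A certified point has $\mu_n(x)>t$. Apply Lemma 2 with $X_j=\mu_j(x)$, $V_j=r_j(x)$, $b=t$ and $v=1$. Summing over $x$ with Lemma 1(a) gives the upper bound.

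For a fixed design, $\mu_n(x)\sim\mathcal N(0,1-s^2)$ with $s=s_n(x)$. The point is certified with probability $\bar\Phi((t+\beta s)/\sqrt{1-s^2})$, which decreases in $s$. At each chosen site, $s^2\le\sigma^2/(m+\sigma^2)$. ∎

### Proof of Lemma 4

Since $s_n^2-s_{n+1}^2=a^2$, we have $0\le s_n-s_{n+1}\le|a|$. So $\ell_{n+1}(x)-\ell_n(x)\le|a(x)|(\xi+\beta)$ for a standard normal $\xi$.

A point of $I_n$ contributes at most $0$ to $L_n(z)$. A point of $I_n^\epsilon\setminus I_n$ becomes certified with probability at most $P(\xi+\beta>0)=\delta$, so it contributes at most $\delta-1$. This is the first inequality.

The second is Markov's inequality for $(\xi+\beta)^2$. The third follows from $t-\ell_n(x)\ge\epsilon$ and Lemma 1(a). Finally, a lookahead query has $L_n(z)\ge\gamma s_n(z)>0$, and $s_n(z)\le1$. ∎

### A consequence used below

Put
$$s_*=\min\{\gamma/A,\,2^{-1/2}\},\qquad m=\lfloor\sigma^2/s_*^2\rfloor+1,\qquad v_*=(1/\lambda+m/\sigma^2)^{-1}.$$
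These do not depend on $t$ or $\Omega$. Let $\tau$ be the first $n$ with $\max_xs_n(x)<s_*$.

By Lemma 4, no query after time $\tau$ is a lookahead query. Every query up to time $\tau$, of either kind, is made at a site with standard deviation at least $s_*$. Lemma 1(b) then gives
$$n\le\tau\ \Longrightarrow\ \text{each site has been queried at most }m\text{ times, and }s_n^2\ge v_*\text{ everywhere.} \tag{4}$$
We also set $H=4\sqrt{m\Lambda+\sigma^2}$. By Lemma 1(c),
$$n\le\tau\ \Longrightarrow\ \#\{j\le n:|\mu_{j-1}(z_j)|>H\}\le\tfrac14\sum_{j\le n}\xi_j^2. \tag{5}$$

### Proof of Theorem 1

**Step 1: a potential supported on the debt.** We use a barrier of the kind standard in parabolic maximum principles. Let $\psi(y)=(y-t+\epsilon)(t-y)$ and $\varphi=\psi_+^3$. Then $\varphi$ is $C^2$ and is positive exactly on $(t-\epsilon,t)$. For $0\le r\le1-v_*$, define
$$h(\mu,r)=e^{Br}\varphi\big(\mu-\beta\sqrt{1-r}\big).$$
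We have $\psi''=-2$ and $(\psi')^2=\epsilon^2-4\psi$. Put $g=\beta/(2\sqrt{1-r})$, so that $g\le g_*:=\beta/(2\sqrt{v_*})$. Where $\psi>0$,
$$\begin{aligned}
(\partial_r+\tfrac12\partial_\mu^2)h&=e^{Br}\psi\,\big[B\psi^2+3g\psi\psi'+3\epsilon^2-15\psi\big]\\
&\ge e^{Br}\psi\,\big[B\psi^2-(3g_*\epsilon+15)\psi+3\epsilon^2\big].
\end{aligned}$$
Choose $B=1+(3g_*\epsilon+15)^2/(12\epsilon^2)$. The last bracket is then at least $\psi^2$. Hence, on the whole domain of $h$,
$$(\partial_r+\tfrac12\partial_\mu^2)h\ge h\ge0. \tag{6}$$
For $n\le\tau$, let $\Psi_n=\sum_xh(\mu_n(x),r_n(x))$. Then $0\le\Psi_n\le e^B\epsilon^6D_n$.

**Step 2: drift.** Condition on the first $j-1$ observations and on $z_j$. This determines whether $j\le\tau$. Suppose it is.

Fix $x$ and write $(\mu,r)=(\mu_{j-1}(x),r_{j-1}(x))$. By (1), the new pair has the law of $(\mu+W_u,r+u)$ at time $u=a_j(x)^2$, where $W$ is a Brownian motion. By (4), the second coordinate stays at most $1-v_*$. Itô's formula and (6) show that the expected increase of the term of $x$ is at least
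$$\int_0^{a_j(x)^2}E\,\varphi\big(\mu+W_u-\beta\sqrt{1-r-u}\big)\,du\ge0.$$

For $x=z_j$ we have $a_j(x)^2\ge u_*:=s_*^4/(1+\sigma^2)$. The integral over $[0,u_*]$ is a continuous positive function of $(\mu,r)\in[-H,H]\times[0,1-u_*]$. Let $\nu>0$ be its minimum. Thus $\Psi$ has nonnegative drift at every step $j\le\tau$, and drift at least $\nu$ whenever $|\mu_{j-1}(z_j)|\le H$.

Except with probability $e^{-cn}$, we have $\sum_{j\le n}\xi_j^2\le2n$. If also $n\le\tau$, then (5) shows that the drifts of the first $n$ steps sum to at least $\nu n/2$.

**Step 3: fluctuations.** Under the same conditioning, $\Psi_j$ is a Lipschitz function of $\xi_j$. By Lemma 1(a), its Lipschitz constant is at most $\|\partial_\mu h\|_\infty\sum_x|a_j(x)|\le C$.

A $C$-Lipschitz function $F$ of a standard normal satisfies $Ee^{\zeta(F-EF)}\le e^{\zeta^2C^2/2}$ for all real $\zeta$ [14, Theorem 5.5]. Iterating this bound and applying Chernoff's inequality, the centered increments of $\Psi$ over $j\le n\wedge\tau$ sum to at least $-\nu n/4$, except with probability $e^{-cn}$.

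Combining the three steps gives
$$P\big(n\le\tau,\ D_n<\nu n/(4e^B\epsilon^6)\big)\le2e^{-cn}.$$
If query $n+1$ is a lookahead query, then $n<\tau$ and $D_n\le A/(1-\delta)$. For all $n$ beyond a constant, this has probability at most $2e^{-cn}$. Summing over $n$ completes the proof. ∎

### Proof of Corollary 1

Fix a small $\eta>0$. Take $R,\eta_0$ from Lemma 1(d), and put $\bar r=(1+\sigma^2)^{-1}+\eta$.

A variance query minimizes the explained variance. By Lemma 1(a), each variance query among the first $n$ has $r_{j-1}(z_j)\le\Lambda n/|\Omega|$, which is eventually below $\eta_0$. So every point with $r_n(x)>\bar r$ lies within distance $R$ of a lookahead query. There are at most $(2R+1)^dT$ such points.

Every other certified point has $\mu_n(x)>b:=t+\beta\sqrt{1-\bar r}$. For small $\eta$ we have $b^2\ge2\bar r$. Lemmas 2 and 1(a) give
$$E|I_n|\le(2R+1)^dET+2(b/\bar r)^2e^{-b^2/(2\bar r)}\frac{n\Lambda}{1+\sigma^2}.$$
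By Theorem 1, $ET$ is bounded. Divide by $n$, take the limit, and let $\eta\to0$, so that $b^2/\bar r\to w$. ∎

### Proof of Theorem 2

Fix a small $\eta'>0$ and put $\bar r=(1+\sigma^2)^{-1}+\eta'$. Take $R,\eta_0$ from Lemma 1(d) for $\eta'$. Decrease $\eta_0$ so that $\eta_0<\min\{\eta',1/2,(1+\sigma^2)^{-1}\}$, and set $c_0=\eta_0/\Lambda$.

Up to time $n\le c_0|\Omega|$, some site always has explained variance at most $\eta_0$. This has three consequences:

- We have $n<\tau$, so (4) and (5) apply.
- Variance queries are made at unvisited sites with explained variance at most $\eta_0$.
- Lookahead queries have score at least $\gamma/\sqrt2$.

**Upper bound.** Let $b=t-\sqrt t$. Say that $x$ becomes *hot* at the first time $\tau_x\le n$ with $\mu_{\tau_x}(x)\ge b$, and set $\tau_x=\infty$ if there is none. Every point of $I_n$ is hot. Call a hot point *primary* if $r_{\tau_x}(x)\le\bar r$. By Lemmas 2 and 1(a),
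$$E\,\#\{\text{primary points}\}\le Cnt^2e^{-b^2/(2\bar r)}. \tag{7}$$

We next show that lookahead queries occur only near hot points. In the third expression of (3), points that are not yet hot have $t-\ell\ge\sqrt t$, so they contribute at most $C/t$. By Lemma 1(a), there is $R_1$, independent of $t$, such that points farther than $R_1$ from $z$ contribute at most $\gamma/4$. For large $t$, every lookahead query therefore lies within $R_1$ of a point that is already hot.

By Lemma 1(d), each non-primary hot point thus lies within $R+R_1$ of a point that became hot strictly earlier. Fix an integer $M$, and follow these links backward from a hot point. Either we reach a primary point within $M-1$ links, or we obtain a *chain* $x_1,\dots,x_M$ of distinct hot points with consecutive distances at most $R+R_1$. The number of starting points of the first kind is at most a constant, depending on $M$, times the number of primary points.

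Now fix distinct sites $x_1,\dots,x_M$, and let $X_j=\sum_i\mu_{j\wedge\tau_{x_i}}(x_i)$. This martingale has the form required by Lemma 2, with
$$V_n\le\sum_{j\le n}\Big(\sum_i|a_j(x_i)|\Big)^2.$$
Lemma 1(a) gives $\sum_i|a_j(x_i)|\le C$. Together with (4), it also gives $\sum_j|a_j(x_i)|\le Cm$. Hence $V_n\le C_1M$, where $C_1$ does not depend on $M$ or $t$. By Cauchy–Schwarz, also $V_n\le M\sum_ir_n(x_i)$.

If all the $x_i$ are hot, then $X_n\ge Mb$. For large $t$, Lemma 2 bounds the probability of this by
$$2(b/C_1)^2e^{-Mb^2/(2C_1)}\,M\sum_iEr_n(x_i).$$
Choose $M=\lceil C_1(1+\sigma^2)\rceil$. Each site belongs to a bounded number of possible chains. So the expected number of chains of hot points is at most $Cnt^2e^{-(1+\sigma^2)b^2/2}$. With (7), this gives
$$E|I_n|\le E\,\#\{\text{hot points}\}\le np^{1/\bar r-o(1)}. \tag{8}$$

**Lower bound.** Each site is queried at most $m$ times, and lookahead queries lie within $R_1$ of hot points. By (8), their expected number is at most $n/4$ for large $t$. By (5), the expected number of steps with $|\mu_{j-1}(z_j)|>H$ is also at most $n/4$. So on average at least $n/2$ steps are variance queries with $\mu_{j-1}(z_j)\ge-H$.

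At such a step, $a_j(z_j)\ge(1-\eta')/\sqrt{1+\sigma^2}$. Hence $\mu_j(z_j)\ge t+\beta+2$ with conditional probability at least
$$\bar\Phi\left(\frac{(t+\beta+2+H)\sqrt{1+\sigma^2}}{1-\eta'}\right)=p^{(1+\sigma^2)/(1-\eta')^2+o(1)}.$$
The subsequent change $\mu_n(z_j)-\mu_j(z_j)$ has conditional mean zero and variance at most one. By Chebyshev's inequality, $z_j$ then lies in $I_n$ with conditional probability at least $3/4$. Variance queries are at distinct sites, so these contributions add.

Choosing $\eta'$ small in terms of $\eta$ proves both bounds. ∎

### Proof of Theorem 3

For $n\le|\Omega|/(2\Lambda)$, Lemma 1(a) shows that some site always has variance at least $1/2$. The largest acquisition value is thus at least $l(2^{-1/2})>0$. Choose $s'\in(0,\bar s]$ such that $u(s)<l(2^{-1/2})$ for all $s<s'$. Every query is then made at a site with standard deviation at least $s'$.

As in (4), all posterior variances stay above some $v'\in(0,1)$ that does not depend on $t$ or $\Omega$. Apply Lemma 2 with $b=t$ and $v=1-v'$, and sum over $x$. This gives $E|I_n|\le Cnt^2e^{-t^2/(2(1-v'))}$. ∎

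### Proof of Theorem 4

**Step 1: episodes.** In this proof, $\mu_k$ denotes the posterior mean of one site after $k$ queries at that site. Its posterior variance is $v_k=\sigma^2/(k+\sigma^2)$. The increment $\mu_{k+1}-\mu_k$ has standard deviation $\Delta_{k+1}=v_k/\sqrt{v_k+\sigma^2}$. Note that $\theta_*=v_1+\sigma^2<1+\sigma^2$.

The probability that the site is certified after one more query is
$$\pi_k=\bar\Phi(g_k),\qquad g_k=\frac{t+\beta\sqrt{v_{k+1}}-\mu_k}{\Delta_{k+1}}.$$
In particular, $\pi_0=p^{1+\sigma^2+o(1)}$. A site $z$ queried $k$ times has $L(z)=\pi_k-\mathbf 1\{z\in I\}-D$.

Since $n\le|\Omega|$, an unvisited site is available at every step. While $D=0$, it scores $\gamma'=\max\{\gamma,\pi_0\}$. A visited site beats this exactly when it is uncertified and $\pi_k>\gamma'$. Ties have probability zero.

RMILE therefore runs independent, identically distributed episodes. Each episode takes a new site and queries it until the site enters $I^\epsilon$ or $\pi_k\le\gamma'$. Call the episode a *success* if the site ends in $I$, and a *lock* if it ends in $I^\epsilon\setminus I$. After the first lock, $L<0$ everywhere, and each remaining query goes to an unvisited site.

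Let $q$ and $q'$ be the probabilities of a success and a lock, and let $N$ be the episode length. Write $\chi=\chi(\theta)$. We will show that
$$q=p^{\chi+o(1)},\qquad q'=\epsilon p^{\chi+o(1)}. \tag{9}$$

**Step 2: episode length.** If $N>k\ge1$, then $\mu_k\le t+\beta\sqrt{v_k}$ and $g_k<g_0\le Ct$. So $\mu_k$ lies in a fixed interval of length at most $Ct/k$. The increment $\mu_{2k}-\mu_k$ is an independent normal with variance at least $c/k$. Therefore
$$P(N>2k)\le Ctk^{-1/2}P(N>k).$$
Iterating from $k=\lceil t^4\rceil$ gives $EN^j\le C_jt^{4j}$ for each fixed $j$ and all large $t$.

**Step 3: upper bounds in (9).** Let $\rho=\min\{1,\sqrt{\theta/\theta_*}\}$. Since $v_1/(1-v_1)=\sigma^2$,
$$\frac{(1-\rho v_1)^2}{1-v_1}+\rho^2v_1=1+\sigma^2(1-\rho)^2=\chi. \tag{10}$$

A success or a lock requires $\mu_N>t-1$. If $\rho<1$, it also requires $\mu_1\ge t(1-\rho v_1-o(1))$. This is immediate when $N=1$. When $N>1$, it follows from $\pi_1>\gamma$ and $\Delta_2=v_1/\sqrt{\theta_*}$.

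Put $\zeta_1=t(1-\rho v_1)/(1-v_1)$ and $\zeta_2=\rho t$. Then $\zeta_1\ge\zeta_2\ge0$, and $\zeta_1=\zeta_2$ if $\rho=1$. For $k\ge1$, the process
$$\exp\Big((\zeta_1-\zeta_2)\mu_1+\zeta_2\mu_k-\tfrac12\zeta_1^2(1-v_1)-\tfrac12\zeta_2^2(v_1-v_k)\Big)$$
is a positive martingale with mean one. By (10), on a success or a lock it reaches $\exp(\chi t^2/2-o(t^2))$. The maximal inequality gives $q+q'\le p^{\chi-o(1)}$.

At query $k+1$ of an episode, a success has conditional probability $\bar\Phi(g_k)$. A success or a lock has conditional probability $\bar\Phi(g_k-\epsilon/\Delta_{k+1})$. We have $g_k\le Ct$, and the normal hazard rate at $y$ is at most $1+y_+$. So locks make up a fraction at most $C\epsilon t(k+1)$ of the latter probability. Summing over $k$ gives
$$q'\le C\epsilon t\,E\big[N\,\mathbf 1\{\text{success or lock}\}\big].$$
Hölder's inequality and Step 2, with $j$ arbitrarily large, give $q'\le\epsilon p^{\chi-o(1)}$.

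**Step 4: lower bounds in (9).** We claim that for each $\eta>0$ there is a fixed $J$ with the following property. For large $t$, an episode ends at query $J$ in a success with probability at least $p^{\chi+\eta}$, and in a lock with probability at least $\epsilon p^{\chi+\eta}$.

If $\theta=0$, take $J=1$ and use the density of $\mu_1$. Otherwise, fix $0<\rho'<\rho$ and $J\ge2$, and let $u_k=1-\rho'(v_k-v_J)$. Consider paths with $|\mu_k-tu_k|\le1$ for $1\le k<J$.

For large $t$, these paths stay outside $I^\epsilon$ before query $J$, because $u_k<1$. Since $\Delta_{k+1}\ge v_k/\sqrt{\theta_*}$ for $k\ge1$, they also satisfy
$$g_k\le\rho'\sqrt{\theta_*}\,t+O(1).$$
As $\rho'^2\theta_*<\min\{\theta,1+\sigma^2\}$, we get $\pi_k>\gamma'$. So the episode reaches query $J$.

A lock now corresponds to an interval of values of $\mu_J$ of length $\epsilon$, within $O(1)$ of $t$. The interval of length one just above it gives a success. On these paths, the joint density of $(\mu_1,\dots,\mu_J)$ is
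$$\exp\left(-\frac{t^2}{2}\Big[\frac{u_1^2}{1-v_1}+\rho'^2(v_1-v_J)\Big]+O(t)\right).$$
By (10), the bracket tends to $\chi$ as $J\to\infty$ and $\rho'\to\rho$. This proves the claim, and with it (9).

**Step 5: counting.** Certified sites are never queried again. The expected number of episodes begun, up to and including the first lock, is at most $\min\{n,1/q'\}$. After a lock, each query certifies its site with probability $\pi_0$. Thus
$$E|I_n|\le q\min\{n,1/q'\}+n\pi_0.$$

For the reverse bound, let $i-1\le\min\{n/(8EN),1/(4q')\}$. By Markov's inequality and a union bound, with probability at least $1/2$ the first $i-1$ episodes use at most $n/2$ queries and contain no lock. For large $t$ we have $n/2\ge J$, so Step 4 gives
$$E|I_n|\ge\tfrac12p^{\chi+\eta}\min\{n/(8EN),\ 1/(4q')\}.$$
A lock only shortens later visits. So for $i-1\le n/(2EN)$, an $i$th site is visited with probability at least $1/2$. This gives $E|I_n|\ge n\pi_0/(4EN)$.

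These three bounds, together with (9) and $EN\le Ct^4$, prove the first statement.

The modified score equals $\pi_k$ outside $I^\epsilon$ and zero inside it. The episodes are therefore the same, but a lock has no effect on later ones. The same counting gives $np^{\chi+\eta}/(16EN)\le E|I_n|\le nq$, which proves the second statement. ∎
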